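# Null Lattices: When the Fourier Zeros of a Blur Do Not Obstruct Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine when sparsity removes the ill conditioning caused by the zeros of a frequency response. Fix a blur, in any dimension, with a finite or exponentially decaying impulse response and nonzero gain at frequency zero. The flat pieces of its zero set define finitely many minimal *null lattices*. We prove that the blur is well conditioned, uniformly in the image size, on every support that is *thin*: along each translate of each such lattice, its dimension must be strictly below the rank of the lattice. On a full patch of any null lattice, the conditioning instead degrades at least linearly with the image width. This identifies the exact critical support dimension of every such blur. An iteration of Fourier and wavelet shrinkage then satisfies the oracle inequality of wavelet denoising, with the oracle restricted to thin sets. In particular, if the zero set contains no line, piecewise constant images with Lipschitz edges are deblurred at the wavelet denoising rate. If the zero set contains a piece of a hypersurface, one pass of Fourier-wavelet shrinkage loses a power of the signal-to-noise ratio, as does ideal shrinkage in any orthonormal basis. The constants depend on the blur and on the thinness parameters, and we do not make them explicit.

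**Index Terms—** Deblurring, deconvolution, Fourier restriction, oracle inequality, uncertainty principle, wavelets.

## I. INTRODUCTION

Many blurs erase some frequencies entirely. Defocus does so along curves, and a rectangular aperture does so along lines. No filter can restore these frequencies. Yet the fine-scale wavelet coefficients of an image lie mostly along its edges, and this redundancy might make up for the loss. This paper decides when it does.

### A. Problem Statement

Let $N$ be a power of two. We observe an image $x$ with $n=N^d$ pixels through

$$y=\mathcal Hx+\sigma\gamma ,\tag{1}$$

where $\mathcal H$ is circular convolution on $\mathbb Z_N^d$ and $\gamma$ is standard white Gaussian noise. The impulse response $h$ on $\mathbb Z^d$ is real, known, and independent of $N$. It is finitely supported or decays exponentially. With $e(t)=e^{2\pi it}$, the frequency response

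$$H(\xi)=\sum_m h(m)e(-m\cdot\xi),\qquad \xi\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$

is therefore real analytic. The operator $\mathcal H$ multiplies the discrete Fourier transform (DFT) by $H$. We assume that $H(0)\ne0$ and that the zero set $\mathcal Z=\{H=0\}$ is not empty. The zero set may be singular, and the zeros may have any order.

We measure performance by the total mean-squared error (MSE) $\mathbb E\|\hat x-x\|^2$. Unmarked norms are Euclidean. Constants $c,C>0$ never depend on $N$, $\sigma$, or $x$.

### B. Shrinkage and Fourier Zeros

Without blur, wavelet thresholding estimates an image with $k$ nonzero coefficients with MSE $O(\sigma^2k\log n)$, however large those coefficients are [6]. We call this the *denoising rate*.

The ForWaRD method of Neelamani, Choi, and Baraniuk [1] handles blur in two steps. It attenuates the frequencies near $\mathcal Z$ and then shrinks the wavelet coefficients. The first step distorts the signal, so one must balance distortion against amplified noise. The analysis in [1] studies this balance and proves optimality for scale-invariant operators, which have no zeros.

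For operators with zeros, a more basic question comes first. Is the loss due to the problem or to the method? The answer depends on which flat sets $\mathcal Z$ contains.

### C. Main Results

Call a lattice $\Gamma\subset\mathbb Z^d$ *null* if the blur annihilates a sinusoid restricted to $\Gamma$. For a square box-car blur, a row of pixels is an example. We prove the following.

1. **Null lattices are the only obstruction, up to an arbitrarily small loss of dimension.** The blur is uniformly well conditioned on supports that are thin along the null lattices. It is ill conditioned on a patch of any null lattice (Theorem 1).

2. **Every blur has an exact critical dimension.** It is $d-\ell$, where $\ell$ is the largest dimension of an affine subspace contained in $\mathcal Z$ (Corollary 1).

3. **Thin images can be deblurred at the denoising rate.** Iterating Fourier shrinkage and a geometric form of wavelet thresholding achieves this rate, at $O(n\log n)$ operations per iteration (Theorem 3).

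4. **One pass is not enough.** When $\mathcal Z$ contains a piece of a hypersurface, ForWaRD and all single-basis shrinkage methods are polynomially worse, even on a single wavelet (Proposition 4).

The main tool is an uncertainty principle that holds for every real-analytic set of frequencies (Theorem 2).

### D. Related Work

The wavelet-vaguelette decomposition [2] and its total variation counterpart [5] are minimax, up to logarithms in the latter case, for operators that are compatible with dilations. Mirror wavelets [3] treat zeros at the highest frequencies. Johnstone and Raimondo [4] analyze the periodic box-car. These papers give worst-case rates over smoothness classes. They do not identify the supports on which ill conditioning disappears.

Donoho and Stark [11] recover missing frequencies when the product of the two support sizes is small. Donoho and Logan [12] use local density conditions for frequency intervals. Iosevich and Mayeli [13] improve recovery conditions by means of restriction estimates. Cohen's fractal uncertainty principle [14] requires one of the two sets to be porous along lines. In general, neither an edge nor a smooth zero surface has that property.

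The closest results are weighted restriction estimates for particular surfaces. Lucà and Rogers [15] treat the sphere, and Du and Zhang [16] treat the paraboloid and the sphere. Their estimates imply quantitative forms of our uncertainty principle for those surfaces. Barron, Erdoğan, and Harris [17] treat indefinite quadrics, where linear subspaces limit the gain. To our knowledge, the classification for arbitrary analytic zero sets, of any codimension and with no curvature hypothesis, is new. Our proof uses the multilinear restriction theorem of Bennett, Carbery, and Tao [18] and the broad-narrow decomposition of Bourgain and Guth [19]. We add an induction over analytic subsets.

Alternating Fourier and wavelet steps is an established idea [7], [8]. Our iteration is a preconditioned form of iterative hard thresholding [9] with a structured support model, as in model-based compressive sensing [10]. The isometry conditions used in that literature are usually verified for random measurements. Here we prove the needed condition for a fixed, deterministic blur.

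### E. Paper Organization

Section II defines null lattices and thin sets. Section III states the conditioning results, and Section IV gives the algorithm and its MSE. Section V contains lower bounds, and Section VI concludes. The longer proofs are in Appendices A–D.

## II. NULL LATTICES AND THIN SETS

### A. Null Lattices

By a *lattice* we mean a subgroup $\Gamma\subset\mathbb Z^d$ that consists of all the integer points of its linear span. Its annihilator

$$\Gamma^\perp=\{\xi\in\mathbb T^d: m\cdot\xi\in\mathbb Z\ \text{for all } m\in\Gamma\}$$

is a connected subtorus of dimension $d-\operatorname{rank}\Gamma$. Every connected subtorus arises in this way.

We call $\Gamma$ a *null lattice* of a set $Y\subset\mathbb T^d$ if $Y$ contains a translate $\xi_0+\Gamma^\perp$. The null lattices of the blur are those of $\mathcal Z$. Expanding $H$ in a Fourier series on $\xi_0+\Gamma^\perp$ shows that it vanishes there exactly when

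$$\sum_{m\in m_0+\Gamma}h(m)e(-m\cdot\xi_0)=0\qquad\text{for every } m_0\in\mathbb Z^d .\tag{2}$$

Equivalently, $h$ annihilates the pattern $e(\xi_0\cdot m)1_\Gamma(m)$.

The lattice $\mathbb Z^d$ is always null, and $\{0\}$ never is. The closure of an affine subspace in $\mathbb T^d$ is a translate of a subtorus. Hence $\mathbb Z^d$ is the only null lattice exactly when $\mathcal Z$ contains no line. Every null lattice contains one that is minimal under inclusion.

***Proposition 1:*** *The blur has only finitely many minimal null lattices.*

*Proof:* Suppose that $\Gamma_1,\Gamma_2,\dots$ are distinct minimal null lattices, with frequencies $\xi_1,\xi_2,\dots$ in (2). Pass to a subsequence on which $\xi_k$ converges and $1_{\Gamma_k}$ converges pointwise. The limit is the indicator of a lattice $\Gamma$, and $\Gamma$ is null by dominated convergence in (2). Since $\Gamma$ is finitely generated, $\Gamma\subset\Gamma_k$ for all large $k$. Minimality gives $\Gamma_k=\Gamma$, a contradiction. ∎

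We write $p$ for the number of minimal null lattices.

### B. Examples

Let $h$ average over the integer points of a convex set in the plane. The sums in (2) are then geometric. So the lattice $\mathbb Zu$ is null exactly when the numbers of taps on the lines parallel to $u$ have a common divisor greater than one.

For the $9\times9$ box-car used in [1], the minimal null lattices are the two coordinate axes. In any other direction, some line contains only a corner tap.

The five-point average has

$$H(\xi)=\tfrac15(1+2\cos2\pi\xi_1+2\cos2\pi\xi_2).$$

It vanishes on a closed curve. In every direction, some line contains exactly one tap, so its only null lattice is $\mathbb Z^2$.

### C. Thin Sets

Let $A\ge1$ and $0<\varepsilon\le1$, and let $K\le N$ be a power of two. A set of pixels $T\subset[0,N)^d$ is *$(A,\varepsilon,K)$-thin* if

$$|T\cap Q\cap(m+\Gamma)|\le A\,r^{\operatorname{rank}\Gamma-\varepsilon}\tag{3}$$

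for every minimal null lattice $\Gamma$, every $m\in\mathbb Z^d$, and every dyadic cube $Q$ of side $r\le K$.

For the five-point average, (3) says that $T$ has dimension below two. For the box-car, it says that $T$ has dimension below one in each row and each column. The condition involves only cubes of side at most $K$. A thin set can therefore contain a fixed fraction of all pixels as $N\to\infty$.

## III. CONDITIONING ON THIN SETS

### A. The Dichotomy

Let $Y(\delta)$ be the closed $\delta$-neighborhood of $Y$ in the maximum norm. Let $\Pi_\delta$ be the projection onto the DFT frequencies in $\mathcal Z(\delta)$. The following result is proved in Appendix B.

***Theorem 1:***

*(a) For all $A$, $\varepsilon$, and $\eta>0$, there are $K$ and $\delta>0$ with the following property. For every $N\ge K$ and every $v$ supported on an $(A,\varepsilon,K)$-thin set,*

$$\|\Pi_\delta v\|\le\eta\|v\| .\tag{4}$$

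*In particular, taking $\eta=1/2$ gives $\|\mathcal Hv\|\ge c\|v\|$, with $c=c(h,A,\varepsilon)>0$.*

*(b) For every null lattice $\Gamma$ and all large $N$, there is a real $v\neq0$, supported on $\Gamma\cap(-N/4,N/4)^d$ modulo $N$, such that $\|\mathcal Hv\|\le C\|v\|/N$.*

Part (b) shows that $\varepsilon$ cannot be set to zero in (3). Part (a) does not require $h$ to be real.

### B. The Critical Dimension

Say that $T$ has *dimension $\alpha$ with constant $A$* if every dyadic cube of side $r$ contains at most $Ar^\alpha$ points of $T$. Let $\alpha_*$ be the smallest rank of a null lattice. Thus $\alpha_*=d-\ell$, where $\ell$ is the largest dimension of an affine subspace contained in $\mathcal Z$.

***Corollary 1:*** *The following two statements are equivalent.*

*(i) For every $A$ there is $c>0$ such that, for all large $N$, $\|\mathcal Hv\|\ge c\|v\|$ whenever the support of $v$ has dimension $\alpha$ with constant $A$.*

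*(ii) $\alpha<\alpha_*$.*

*Proof:* If $\alpha<\alpha_*$, these supports are thin with $\varepsilon=\min(1,\alpha_*-\alpha)$. Otherwise, apply Theorem 1(b) to a null lattice of rank $\alpha_*$. ∎

Edges have dimension $d-1$. So, for $d\ge2$, a blur is well conditioned on all edge sets exactly when its zero set contains no line.

In the plane, every finite blur reduces to its one-dimensional factors.

***Corollary 2:*** *Let $d=2$ and let $h$ be finite. Then $h=h_1*h_2$, where $h_1$ is a product, possibly empty, of two-tap filters, and the zero set of $h_2$ contains no line. For every $\alpha<2$ and $A$, and all large $N$,*

$$c\|\mathcal H_1v\|\le\|\mathcal Hv\|\le C\|\mathcal H_1v\|$$

*whenever the support of $v$ has dimension $\alpha$ with constant $A$.*

*Proof:* Regard $H$ as a Laurent polynomial in $z=(e(\xi_1),e(\xi_2))$. If $\mathbb Zu$ is null, then $H$ vanishes on a circle $z^u=\omega$, so $z^u-\omega$ divides $H$. Collect all such factors, with multiplicity, in $h_1$. The support of $\mathcal H_1v$ still has dimension $\alpha$, with a larger constant. Apply Theorem 1(a) to $h_2$, or use the trivial bound if $h_2$ has no zeros. ∎

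### C. The Underlying Uncertainty Principle

Call a family $\mathcal T$ of subsets of $\mathbb Z^d$ *thin along $\Gamma$* if there are $A,\varepsilon>0$ such that (3) holds for all $T\in\mathcal T$, all $m$, and all cubes of side $r\ge1$. An *analytic set* is the zero set of a real-analytic function on $\mathbb T^d$. The *spectrum* of $f\in\ell^2(\mathbb Z^d)$ is the support of its Fourier transform.

***Theorem 2:*** *Let $Y\ne\mathbb T^d$ be an analytic set, and let $\mathcal T$ be thin along every null lattice of $Y$. For every $\eta>0$, there is $\delta>0$ such that*

$$\|1_Tf\|\le\eta\|f\|$$

*for all $T\in\mathcal T$ and all $f\in\ell^2(\mathbb Z^d)$ with spectrum in $Y(\delta)$.*

Appendix A contains the proof. The idea is as follows. If $Y$ is invariant in some direction, we slice and lower the dimension. Otherwise, we examine the frequencies that are active near each point. When their normals span $\mathbb R^d$, multilinear restriction prevents $f$ from concentrating on a thin set. When they do not, these frequencies lie near a proper analytic subset of $Y$, and induction applies.

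## IV. ITERATED FOURIER-WAVELET SHRINKAGE

### A. Thin Sets of Wavelets

Let $\{\psi_i\}$ be the periodic, separable, orthonormal wavelet basis generated by a compactly supported orthonormal scaling function [23]. Scale $j=1$ is the finest. Assign to each wavelet an *anchor* pixel in its support.

Given $J$, call a set $T$ of wavelets *$(A,\varepsilon,K)$-thin* if (3) holds when its left side counts the members of $T$ of scale $j\le J$ that are anchored in $Q\cap(m+\Gamma)$. Coarser scales are unrestricted. Write $x_T$ for the projection of $x$ onto the wavelets in $T$.

For $\tau>0$, define the Fourier multipliers

$$G=\frac{\overline H}{|H|^2+\tau},\qquad W=1-GH=\frac{\tau}{|H|^2+\tau}.$$

The filter $G$ is the Tikhonov inverse used by ForWaRD, and $Wx$ is the part of the signal that it loses.

***Proposition 2:*** *Let $\eta=1/(10\sqrt p)$. There is $J$, depending only on the blur and the wavelet, with the following property. For all $A$ and $\varepsilon$, there are $K\ge 2^J$ and $\tau>0$ such that, for every $N\ge K$,*

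$$\|W^{1/2}v\|\le\eta\|v\|\tag{5}$$

*for every $v$ spanned by a $(2A,\varepsilon,K)$-thin set of wavelets.*

The proof is in Appendix B. From now on, we fix $A$ and $\varepsilon$, and we take $J$, $K$, and $\tau$ from Proposition 2. "Thin" means $(A,\varepsilon,K)$-thin.

### B. Algorithm

Set $\lambda=\sigma\sqrt{2\log n/\tau}$ and $z_0=0$. Repeat the following steps for $t=0,1,\dots$

1) **Fourier shrinkage.** Compute $u=z_t+G(y-\mathcal Hz_t)$.

2a) **Wavelet selection.** Start with $S=\emptyset$. Scan the wavelet coefficients of $u$ whose magnitudes exceed $\lambda$, from largest to smallest. Add each one to $S$ if $S$ remains thin.

2b) **Wavelet shrinkage.** Set $z_{t+1}=u_S$.

The first iteration is ForWaRD with hard thresholding and an added geometric test. The test consults $O(p\log K)$ counters per coefficient, so each iteration costs $O(n\log n)$ operations.

### C. MSE Performance

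***Theorem 3:*** *For every $N\ge K$, every $\sigma>0$, every image $x$, and every $t\geq 0$,*

$$\mathbb E\|z_t-x\|^2\le4^{1-t}\|x\|^2+784\,p\min_{T\ \mathrm{thin}}\Big\{\|x-x_T\|^2+\frac{\sigma^2}{\tau}\big(|T|\log n+1\big)\Big\}.\tag{6}$$

*If instead $y=\mathcal Hx+w$ with an arbitrary error $w$, and we take $\lambda=0$, then*

$$\|z_t-x\|\le2^{-t}\|x\|+14\sqrt p\min_{T\ \mathrm{thin}}\|x-x_T\|+5\sqrt{p/\tau}\,\|w\| .\tag{7}$$

See Appendix C for the proof. After $\log_2(\|x\|/\sigma)$ iterations, (6) has the form of the denoising oracle inequality of [6], with the oracle restricted to thin sets.

The parameter $\tau$ does not depend on $N$ or $\sigma$. There is no longer a balance to strike, because the iteration removes the Fourier distortion.

The bound is optimal up to the logarithm and constants. Even if $T$ is known, the minimax MSE over its span is at least $\sigma^2|T|/\max|H|^2$.

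### D. Images With Edges

***Corollary 3:*** *Let $d\ge2$. Let $x$ consist of the $N^d$ samples of a function on the unit torus that is locally constant outside a fixed set $E$. Assume one of the following.*

*(a) The zero set $\mathcal Z$ contains no line, and $E$ is a finite union of compact Lipschitz graphs.*

*(b) The blur is a square box-car in the plane, and $E$ is a finite union of compact $C^1$ arcs with no horizontal or vertical tangent.*

*Take $\varepsilon=1$ and $A$ sufficiently large, depending only on $E$, the blur, and the wavelet. Then, for all $N\geq K$, $\sigma>0$, and $t\ge\log_2(\|x\|/\sigma)$,*

$$\mathbb E\|z_t-x\|^2\le C\sigma^2N^{d-1}\log N .$$

*Proof:* Let $T$ consist of the coarsest scaling function and the wavelets whose supporting cubes meet the dilated edge set $NE$. Then $x=x_T$ and $|T|\le CN^{d-1}$. The anchors at scales $j\le J$ lie within a bounded distance of $NE$. In case (a), a cube of side $r$ contains $O(r^{d-1})$ of them. In case (b), each row and each column contains $O(1)$ of them. So $T$ is thin, and (6) applies. ∎

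## V. LOWER BOUNDS

### A. Edges Along a Null Lattice

The restriction on edge directions in Corollary 3(b) reflects a real obstruction.

***Proposition 3:*** *Suppose that the blur has a null lattice of rank one. For all large $N$, there is a set $T$ of $O(N)$ wavelets such that every estimator, even one that knows $T$, has worst-case MSE at least $c\sigma^2N^2$ over the span of $T$.*

The denoising rate for this set is $\sigma^2N\log N$. For the box-car, supports along a row can thus be polynomially harder than supports along a diagonal.

### B. Methods With a Single Pass

A *one-pass estimator* first applies a filter $\mu/H$. Here $\mu(\xi)=\mu(-\xi)\in[0,1]$ does not depend on $x$ or $y$, and the filter and $\mu$ are zero on $\mathcal Z$. The estimator then multiplies each wavelet coefficient by a factor in $[0,1]$, which may depend on both $y$ and $x$. This class contains ForWaRD with any fixed Fourier shrinkage and wavelet-vaguelette thresholding.

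For an orthonormal basis $\{b_k\}$, let $\sigma_k^2\le\infty$ be the variance of the $k$th coefficient of the inverted noise. As recalled in [1], half of

$$R_b(x)=\sum_k\min\big(|\langle x,b_k\rangle|^2,\sigma_k^2\big)$$

is a lower bound on the MSE of ideal scalar shrinkage in that basis.

***Proposition 4:*** *Suppose that $\mathcal Z$ contains a piece of a smooth hypersurface, and let $C\le a/\sigma\le N/C$.*

*(a) Every one-pass estimator, even one tuned to $a$ and $\sigma$, has MSE at least $c\sigma^2(a/\sigma)^{2/3}$ at some $x=a\psi_i$.*

*(b) Every orthonormal basis has $R_b(x)\ge c\sigma^2(a/\sigma)$ at some $x=a\psi_i$.*

A single wavelet is a thin set. On the same signals, Theorem 3 therefore gives MSE $O(\sigma^2\log n)$. Both propositions are proved in Appendix D.

## VI. CONCLUSIONS

For a fixed analytic blur, the flat pieces of the zero set decide whether sparsity can remove ill conditioning. The remaining zeros, whatever their order or singularities, affect only the constants on supports of dimension below $d$ when no flat piece is present. When flat pieces are present, it suffices that the support be thin along finitely many lattices. On such images, iterated Fourier-wavelet shrinkage attains the denoising rate.

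Three limitations remain. First, the proof uses compactness, so it gives no numerical values for $K$ and $\tau$. It does not cover blurs whose width grows with $N$, and we have not tested the algorithm numerically. Second, we do not treat supports whose density along a null lattice decays more slowly than every power of the scale. Third, we do not find the optimal MSE for images that contain long patches of a null lattice. Proposition 3 shows only that it can be polynomially larger.

## APPENDIX A
## PROOF OF THE UNCERTAINTY PRINCIPLE

### A. Preliminaries

The ring of real-analytic functions on $\mathbb T^d$ is Noetherian [20]. Hence the ideal $I(Y)$ of functions that vanish on an analytic set $Y$ is finitely generated. Also, every strictly decreasing chain of analytic sets is finite.

Fix a Schwartz function $\chi$ with $|\chi|\ge1$ on $[0,1]^d$ and with Fourier transform supported in $[-1,1]^d$. For a cube $Q=a+[0,R)^d$, set $\chi_Q(m)=\chi((m-a)/R)$. Multiplication by $\chi_Q$ enlarges a spectrum by at most $1/R$. If $Q$ runs over a tiling by cubes of side $R$, then

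$$\sum_Q|\chi_Q|^2\le C_d .\tag{8}$$

Call compact pieces of smooth hypersurfaces $\Sigma_1,\dots,\Sigma_d\subset\mathbb R^d$ *transversal* if their normals are linearly independent at every choice of one point from each. For $d=1$, a hypersurface is a point.

We use the multilinear restriction theorem in the following form [18, Th. 1.16 and Lemma 2.2]. Let $d\ge2$, $q=2/(d-1)$, and $\beta>0$. Suppose that the Fourier transform of $G_i\in L^2(\mathbb R^d)$ is supported within $O(1/R)$ of $\Sigma_i$, where the $\Sigma_i$ are transversal. Then, on every cube $Q$ of side $R\ge1$,

$$\Big\|\prod_{i=1}^dG_i\Big\|_{L^q(Q)}\le CR^{\beta-d/2}\prod_{i=1}^d\|G_i\|_{L^2}.\tag{9}$$

***Lemma 1:*** *Let $\Sigma_1,\dots,\Sigma_d$ be transversal, each of diameter less than $1/4$. Suppose that $|T\cap Q|\le Ar^{d-\varepsilon}$ for every cube $Q$ of side $r\ge1$. If $\delta$ is small and $g_i\in\ell^2(\mathbb Z^d)$ has spectrum in $\Sigma_i(\delta)$, then*

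$$\sum_{m\in T}\prod_{i=1}^d|g_i(m)|^{2/d}\le C\delta^{\varepsilon/(2d)}\prod_{i=1}^d\|g_i\|^{2/d},$$

*where $C$ depends only on the hypersurfaces, $A$, and $\varepsilon$.*

*Proof:* Let $R=\lfloor1/\delta\rfloor$, and first suppose that $d\ge2$. Extend $g_i$ to a function $G_i$ on $\mathbb R^d$ with the same norm and with Fourier support in $\Sigma_i(\delta)$.

Apply (9) to the functions $\chi_QG_i$, raise to the power $q$, and sum over a tiling. Since $dq\ge2$, Hölder's inequality and (8) show that (9) holds with $\mathbb R^d$ in place of $Q$.

The product $\prod G_i$ has Fourier support in a fixed bounded set. By the Plancherel–Pólya inequality, valid for every $q>0$ [21, Sec. 1.3], the $\ell^q$ quasi-norm of its integer samples is at most a constant times its $L^q$ quasi-norm. Thus

$$\Big\|\prod_i g_i\Big\|_{\ell^q}\le CR^{\beta-d/2}\prod_i\|g_i\| .\tag{10}$$

This also holds when the spectra lie within $O(1/R)$ of the $\Sigma_i$. For $d=1$ and $q=\infty$, (10) follows from the Cauchy–Schwarz inequality in frequency.

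Now apply Hölder's inequality on $T\cap Q$, followed by (10) for the functions $\chi_Qg_i$:

$$\sum_{m\in T\cap Q}\prod_i|g_i(m)|^{2/d}\le|T\cap Q|^{1/d}\Big\|\prod_i\chi_Qg_i\Big\|_{\ell^q}^{2/d}\le CR^{(2\beta-\varepsilon)/d}\prod_i\|\chi_Qg_i\|^{2/d}.$$

Take $\beta=\varepsilon/4$, and sum over $Q$ using Hölder's inequality and (8). ∎

### B. Induction and Slicing

We prove Theorem 2 by induction on $d$ and, for fixed $d$, by Noetherian induction on $Y$. The empty set is trivial. So let $Y\neq\emptyset$, and assume the theorem in lower dimensions and for all proper analytic subsets of $Y$.

Suppose first that $Y$ is invariant under a subtorus of positive dimension. A change of coordinates in $GL_d(\mathbb Z)$ changes thinness and neighborhoods only by constants. After such a change,

$$Y=Y'\times\mathbb T^{d-j},\qquad 1\le j<d,$$

where $Y'\neq\mathbb T^j$ is analytic.

If $\Gamma'$ is a null lattice of $Y'$, then $\Gamma'\times\{0\}$ is a null lattice of $Y$. The slices $\{m':(m',m'')\in T\}$ therefore form a family that is thin along every null lattice of $Y'$. Each slice $f(\cdot,m'')$ has spectrum in $Y'(\delta)$. Apply the theorem in dimension $j$ and sum over $m''$.

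For the rest of the proof, assume that $Y$ has no such invariance. Fix $\eta>0$.

### C. Proper Subsets With Degenerate Normals

Let $P_1,\dots,P_s$ generate $I(Y)$. For a unit vector $u$, define the analytic set

$$Y_u=\{\xi\in Y: u\cdot\nabla P_i(\xi)=0\ \text{for all } i\}.$$

We claim that $Y_u\ne Y$. Otherwise, each $u\cdot\nabla P_i$ belongs to $I(Y)$. By the product rule, $u\cdot\nabla$ then maps $I(Y)$ into itself. For $\xi\in Y$, all derivatives of $t\mapsto P_i(\xi+tu)$ vanish at zero. By analyticity, $Y$ is invariant under $\mathbb Ru$, and hence under its closure. That closure is a subtorus of positive dimension, contrary to our assumption.

Every null lattice of $Y_u$ is a null lattice of $Y$. By induction, there is $\delta_u>0$ such that

$$\|1_Tg\|\le\eta\|g\|\quad\text{if } T\in\mathcal T \text{ and } g \text{ has spectrum in } Y_u(\delta_u).\tag{11}$$

Since $Y$ is compact, there is $\kappa_u>0$ such that

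$$\{\xi\in Y:\max_i|u\cdot\nabla P_i(\xi)|\le2\kappa_u\}\subset Y_u(\delta_u/2).$$

The same inclusion holds with $\kappa_u$ in place of $2\kappa_u$ and with $u$ on the left replaced by any sufficiently close unit vector.

Now use the compactness of the unit sphere. We obtain $\kappa>0$ and a finite set $\mathcal U$ of unit vectors such that, for every unit vector $u'$, some $u\in\mathcal U$ satisfies

$$\{\xi\in Y:\max_i|u'\cdot\nabla P_i(\xi)|\le\kappa\}\subset Y_u(\delta_u/2).\tag{12}$$

### D. Narrow Collections and Transversal Tuples

Partition $\mathbb T^d$ into cubes $\theta$ of side $1/M$, where $M\ge4/\min_{u\in\mathcal U}\delta_u$. Keep only the cubes whose closures meet $Y$. For each of them, choose $\xi_\theta\in Y\cap\overline\theta$.

Call a collection of cubes *narrow* if some unit vector $u'$ satisfies $|u'\cdot\nabla P_i(\xi_\theta)|\le\kappa$ for all $i$ and all $\theta$ in the collection.

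If a collection is not narrow, we can select $d$ vectors $\nabla P_{i_k}(\xi_{\theta_k})$ from it, each at distance greater than $\kappa$ from the span of those before it. Their determinant exceeds $\kappa^d$ in absolute value. Call any tuple $(\theta_1,\dots,\theta_d)$ that admits such a selection *transversal*. Repeated cubes are allowed.

The gradients are uniformly continuous. So we can fix $M$ so large that, for every transversal tuple, the sets $\{P_{i_k}=0\}$ within distance $3/M$ of $\xi_{\theta_k}$ lie in transversal hypersurface pieces $\Sigma_k$ of diameter less than $1/4$.

Take $\delta<1/M$ so small that the retained cubes cover $Y(\delta)$. Let $f$ have spectrum in $Y(\delta)$, and write $f=\sum_\theta f_\theta$ by restricting its Fourier transform to the cubes. For a transversal tuple, $f_{\theta_k}$ has spectrum in $\Sigma_k(\delta)$, since $Y\subset\{P_{i_k}=0\}$.

Tile $\mathbb Z^d$ by blocks $Q$ of side $M$. For each block, order the cubes by decreasing $a_\theta=\max_Q|f_\theta|$. Let $\mathcal C_Q$ be the longest narrow initial segment of this list, and set

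$$F_Q=\sum_{\theta\in\mathcal C_Q}f_\theta .$$

### E. Bounding the Two Parts

*The narrow part.* By (12) and the choice of $M$, the function $\chi_QF_Q$ has spectrum in $Y_u(\delta_u)$ for some $u\in\mathcal U$. The spectra of the functions $\chi_Qf_\theta$ have overlap bounded in terms of $d$ alone. Hence (11) and (8) give

$$\sum_Q\|1_{T\cap Q}F_Q\|^2\le\eta^2\sum_Q\|\chi_QF_Q\|^2\le C_d\eta^2\sum_Q\sum_\theta\|\chi_Qf_\theta\|^2\le C_d\eta^2\|f\|^2 .\tag{13}$$

*The remainder.* Suppose that $\mathcal C_Q$ is not the whole list. Adding the next cube gives a collection that is not narrow, so it contains a transversal tuple. Every cube outside $\mathcal C_Q$ satisfies $a_\theta\le\min_ka_{\theta_k}$. For $m\in Q$, it follows that

$$|f(m)-F_Q(m)|^2\le M^{2d}\prod_ka_{\theta_k}^{2/d}\le M^{2d}\sum_{(\theta_k)}\sum_{(o_k)}\prod_k|f_{\theta_k}(m+o_k)|^{2/d}.$$

Here the first sum runs over all transversal tuples, and the second over all integer offsets $o_1,\dots,o_d\in(-M,M)^d$. The number of terms depends only on $M$ and $d$.

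Translation does not change a spectrum. Also, $\mathbb Z^d$ is a null lattice of $Y$, so $\mathcal T$ is thin along $\mathbb Z^d$, with some exponent $\varepsilon$. Lemma 1 therefore gives

$$\sum_Q\|1_{T\cap Q}(f-F_Q)\|^2\le C'\delta^{\varepsilon/(2d)}\|f\|^2,\tag{14}$$

where $C'$ does not depend on $\delta$, $T$, or $f$.

For small $\delta$, (13) and (14) yield $\|1_Tf\|\le C_d\eta\|f\|$. Since $\eta$ was arbitrary, Theorem 2 follows. ∎

## APPENDIX B
## CONDITIONING IN THE PIXEL AND WAVELET DOMAINS

### A. Proof of Theorem 1(a)

Let $\mathcal T$ be the family of all sets obtained as follows. Choose any $K$, any $N\geq K$, and an $(A,\varepsilon,K)$-thin set. Extend the set periodically, and intersect it with a dyadic cube of side $K$.

A cube of side $r\le K$ is covered by $2^d$ dyadic cubes of side at most $\min(2r,K)$. For $r>K$, the count in (3) is bounded by its value on the cube of side $K$. So $\mathcal T$ is thin along each minimal null lattice, with constant $4^dA$.

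Thinness passes from a lattice $\Gamma$ to any lattice $\Gamma'\supset\Gamma$. Indeed, within one coset of $\Gamma'$, a cube of side $r$ meets $O(r^{\operatorname{rank}\Gamma'-\operatorname{rank}\Gamma})$ cosets of $\Gamma$. Hence $\mathcal T$ is thin along every null lattice of $\mathcal Z$.

Theorem 2, with a tolerance $\eta'$, gives a neighborhood size that we write as $2\delta$. Choose $K\ge1/\delta$.

Let $f=\Pi_\delta f$, extended periodically, and let $T$ be thin. For each dyadic cube $Q$ of side $K$, the sequence $\chi_Qf\in\ell^2(\mathbb Z^d)$ has spectrum in $\mathcal Z(2\delta)$. Thus

$$\|1_{T\cap Q}f\|\le\eta'\|\chi_Qf\|_{\ell^2(\mathbb Z^d)}.$$

Sum the squares over one period. By periodicity and (8), $\|1_T\Pi_\delta\|\le C_d\eta'$. Taking adjoints and $\eta'=\eta/C_d$ proves (4).

Finally, $|H|$ has a positive lower bound outside $\mathcal Z(\delta)$. This gives the bound on $\|\mathcal Hv\|$. ∎

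### B. Proof of Theorem 1(b)

Let $g_1,\dots,g_j$ be a basis of $\Gamma$, and suppose that $H$ vanishes on $\xi_0+\Gamma^\perp$. Since $H$ is Lipschitz,

$$|H(\xi)|^2\le C\sum_{i=1}^j|e(g_i\cdot(\xi-\xi_0))-1|^2 .$$

Take a nonzero Lipschitz bump $b$ supported in $(-1/4,1/4)^d$, with $b(0)=1$. Set

$$v(m)=e(\xi_0\cdot m)\,1_\Gamma(m)\,b(m/N).$$

Then $\|v\|^2\ge cN^j$. By Parseval's identity,

$$\|\mathcal Hv\|^2\le C\sum_i\|e(g_i\cdot\xi_0)v(\cdot-g_i)-v\|^2\le CN^{j-2}.$$

Since $h$ is real, the larger of the real and imaginary parts of $v$ has the required property. ∎

### C. Proof of Proposition 2

Since $H(0)\ne0$, we can choose $0<\rho<1/4$ such that $\mathcal Z$ avoids $[-2\rho,2\rho]^d$. Let $V_J$ be the span of all basis functions coarser than scale $J$. We first show that, for large $J$ and all $N\geq 2^J$, each $v\in V_J$ has at most a fraction $(\eta/3)^2$ of its energy outside $[-\rho,\rho]^d$.

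In one dimension, let $m_0$ be the lowpass filter, normalized by $m_0(0)=1$, and let $\phi$ be the scaling function. The DFT of $v\in V_J$ is a $2^{-J}$-periodic function times

$$B_J(\xi)=\prod_{i=0}^{J-1}m_0(2^i\xi).$$

The values of $|B_J|^2$ sum to one over each set of $2^J$ aliases. Also, $|B_J(\xi)|\ge|\hat\phi(2^J\xi)|$, because $|m_0|\le1$. The fraction of energy in $[-\rho,\rho]$ is therefore at least

$$\inf_{\omega\in[0,1]}\ \sum_{k:\,|\omega+k|\le2^J\rho}|\hat\phi(\omega+k)|^2 .$$

The full series equals one and has continuous, nonnegative terms. By Dini's theorem, the displayed quantity tends to one as $J\to\infty$. Taking products gives the claim in dimension $d$. Fix such a $J$.

Now let $v$ be spanned by a $(2A,\varepsilon,K)$-thin set of wavelets. Split it orthogonally as $v=v'+v''$, with $v''\in V_J$. The support of $v'$ lies in a bounded number of cyclic translates of the set of anchors. It is therefore a $(CA,\varepsilon,K)$-thin set of pixels, where $C$ does not depend on $K$.

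Theorem 1(a) gives $K\geq 2^J$ and $\delta\le\rho$ such that $\|\Pi_\delta v'\|\le(\eta/3)\|v'\|$. The same bound holds for $v''$, by the choice of $J$. Hence $\|\Pi_\delta v\|\le(\eta/2)\|v\|$.

Choose $\tau$ so small that $W\le\eta^2/2$ outside $\mathcal Z(\delta)$. Since $W\le1$ everywhere,

$$\|W^{1/2}v\|^2\le(\eta^2/4+\eta^2/2)\|v\|^2\le\eta^2\|v\|^2 .\qquad∎$$

## APPENDIX C
## PROOF OF THE ORACLE INEQUALITY

We identify each image with its wavelet coefficients. Fix a thin set $T$, and write $k=|T|$ and $e_T=\|x-x_T\|$.

### A. Greedy Selection

We claim that the set $S$ chosen in Step 2a satisfies

$$\|u_{T\setminus S}\|\le\lambda\sqrt k+\sqrt p\,\|u_{S\setminus T}\| .\tag{15}$$

The argument is the standard one for an intersection of matroids [22]. For each minimal null lattice, the sets of wavelets counted in (3) are nested or disjoint. The constraints for that lattice therefore define a laminar matroid. The thin sets are the common independent sets of these $p$ matroids.

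For $s\ge\lambda$, let $S_s$ and $T_s$ be the members of $S$ and $T$ with $|u_i|>s$. Each member of $T_s\setminus S_s$ was rejected, so it lies in the closure of $S_s$ in one of the matroids. Each closure contains at most $|S_s|$ members of the independent set $T_s$, and these include $S_s\cap T_s$. Hence

$$|T_s\setminus S_s|\le p\,|S_s\setminus T_s| .$$

Integrate this inequality, with $s$ replaced by $\max(s,\lambda)$, against $2s\,ds$ over $s>0$. It follows that the coefficients in $T\setminus S$ that exceed $\lambda$ have energy at most $p\|u_{S\setminus T}\|^2$. The others have energy at most $\lambda^2k$. This proves (15).

### B. One Iteration

Step 1 produces

$$u=x+W(z_t-x)+g,\qquad g=\sigma G\gamma .$$

Write $g=g'+g''$, where $g'$ is $g$ clipped coefficientwise to $[-\lambda/2,\lambda/2]$. Put

$$f=W(z_t-x)+g'',\qquad F=\|f_{S\cup T}\| .$$

Both $S\cup T$ and the support of $z_t-x_T$ are $(2A,\varepsilon,K)$-thin. Using (5) on both sides of $W=W^{1/2}W^{1/2}$, together with $\|W\|\le1$, we obtain

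$$F\le\eta\big(\eta\|z_t-x_T\|+e_T\big)+\|g''\|\le\eta\big(\|z_t-x\|+2e_T\big)+\|g''\| .\tag{16}$$

On $S$, we have $|g'_i|\le|u_i|/2$, so $|u_i|\le2|x_i+f_i|$. Thus

$$\|u_{S\setminus T}\|\le2(e_T+F).$$

We now bound $z_{t+1}-x$ on three sets.

- Outside $S\cup T$, its norm is at most $e_T$.
- On $S\setminus T$, its norm is at most $2(e_T+F)+e_T$.
- On $T$, it equals $(f+g')_T-u_{T\setminus S}$. By (15), its norm is at most $F+\tfrac32\lambda\sqrt k+2\sqrt p\,(e_T+F)$.

Add these bounds, and use (16) with $\eta=1/(10\sqrt p)$:

$$\begin{aligned}\|z_{t+1}-x\|&\le6\sqrt p\,e_T+5\sqrt p\,F+\tfrac32\lambda\sqrt k\\&\le\tfrac12\|z_t-x\|+7\sqrt p\,e_T+5\sqrt p\,\|g''\|+\tfrac32\lambda\sqrt k .\end{aligned}$$

### C. Summing the Errors

The vector $g''$ is the same in every iteration. Therefore, for every realization of the noise,

$$\|z_t-x\|\le2^{-t}\|x\|+14\sqrt p\,e_T+10\sqrt p\,\|g''\|+3\lambda\sqrt k .\tag{17}$$

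Since $|G|\le1/(2\sqrt\tau)$, taking $\lambda=0$ and $g''=Gw$ proves (7).

Under (1), each $g_i$ is a centered Gaussian variable with variance at most $\nu=\sigma^2/(4\tau)$. Moreover, $\lambda/2=\sqrt{2\nu\log n}$. Hence

$$\mathbb E\|g''\|^2\le n\int_0^\infty2s\,e^{-(\lambda/2+s)^2/(2\nu)}\,ds\le2\nu .$$

Squaring (17) and taking expectations gives

$$\mathbb E\|z_t-x\|^2\le4^{1-t}\|x\|^2+784\,p\,e_T^2+\frac{\sigma^2}{\tau}\big(200\,p+72\,k\log n\big).$$

Minimizing over $T$ proves (6). ∎

## APPENDIX D
## PROOFS OF THE LOWER BOUNDS

### A. Proof of Proposition 3

Take $v$ from Theorem 1(b), and scale it so that $\|v\|=c\sigma N$ and $\|\mathcal Hv\|\le\sigma$. Its support lies on a line segment. That segment meets $O(1+N2^{-j})$ wavelets at scale $j$, and so $O(N)$ wavelets in all. Let $T$ be this set.

The observations generated by $v$ and $-v$ are Gaussian, with means at most $2\sigma$ apart. Every test between them errs with probability bounded away from zero. So every estimator has MSE at least $c\|v\|^2$ at one of the two signals. ∎

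### B. Proof of Proposition 4

Write $\operatorname{avg}$ for the average over DFT frequencies. Since $H$ is Lipschitz and vanishes on a piece of a hypersurface,

$$\operatorname{avg}1_{\{|H|\le s\}}\ge cs\qquad\text{for } C/N\le s\le1/C.\tag{18}$$

*(a)* Let $x=a\psi_i$. After filtering, the $i$th wavelet coefficient is Gaussian with mean $a(1-\beta_i)$ and variance $\nu_i$, where

$$\beta_i=\langle\psi_i,(1-\mu)\psi_i\rangle\in[0,1],\qquad\nu_i=\sigma^2\big\langle\psi_i,|\mu/H|^2\psi_i\big\rangle .$$

With probability at least $0.15$, this coefficient is at most $a(1-\beta_i)-\sqrt{\nu_i}$. On that event, every shrinkage factor in $[0,1]$ leaves an error of at least $\min(a,\,a\beta_i+\sqrt{\nu_i})$. So the MSE is at least $c\,[a^2\beta_i^2+\min(a^2,\nu_i)]$.

Average over the orthonormal basis $\{\psi_i\}$. By the convexity of the square and the concavity of $\min(a^2,\cdot)$, the average MSE is at least

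$$c\,a^2\big(\operatorname{avg}(1-\mu)\big)^2+c\operatorname{avg}\min\big(a^2,\sigma^2|\mu/H|^2\big).$$

Take $s=(\sigma/a)^{2/3}$ in (18). If $\mu\le1/2$ on at least half of the frequencies with $|H|\le s$, the first term is at least $ca^2s^2$. Otherwise, the second term is at least $c\sigma^2/s$. Both quantities equal $c\sigma^2(a/\sigma)^{2/3}$.

*(b)* For each $k$, we have $\sum_i|\langle\psi_i,b_k\rangle|^2=1$. Hence

$$\sum_i\min\big(a^2|\langle\psi_i,b_k\rangle|^2,\sigma_k^2\big)\ge\min(a^2,\sigma_k^2).$$

Sum over $k$, and use concavity again:

$$\frac1n\sum_iR_b(a\psi_i)\ge\frac1n\sum_k\min(a^2,\sigma_k^2)\ge\operatorname{avg}\min\big(a^2,\sigma^2/|H|^2\big).$$

By (18) with $s=\sigma/a$, the right side is at least $ca\sigma$. ∎
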